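\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\par\medskip\noindent\ignorespaces}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\IN}{{\cal I}_N}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\begin{document}

\title{Multiplicity and Jordan blocks of the zero eigenvalue \\ in sparse random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N\times N$ random matrix is formed from an arbitrary array of non-zero complex weights by keeping each entry independently with probability $p\le 1/2$. At every such density, we determine to leading order the algebraic multiplicity of the zero eigenvalue and its division into Jordan blocks. The answer does not depend on the weights. If $Np\to d<\infty$, it is given by an explicit variational formula. If $Np\to\infty$, the multiplicity is asymptotic to the total number of zero rows and zero columns, and for $Np=\log N+c+o(1)$ we find the limit law of the whole Jordan form at the origin. For independent weights without atoms, these results give the number of distinct eigenvalues and contain Shimura's formula for the degeneracy probability as a special case.
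\end{abstract}

\medskip

Keywords: \par
eigenvalue degeneracy; Jordan blocks; sparse random matrices; matchings.

\newpage

\section{Introduction}

The positions of the zero entries of a matrix can force it to have a multiple eigenvalue. For a random matrix, one would like to know at which density this happens, and how many eigenvalues coincide when it does. We study these questions for the matrix
\[
A=(Y_{ij}z_{ij})_{i,j=1,\dots,N}. \tag{1.1}
\]
Here the $Y_{ij}$ are independent Bernoulli variables with parameter $p=p(N)\le1/2$, and the weights $z_{ij}$ are non-zero complex numbers. A random weight will be called continuous if its law has no atoms. Our starting point is the main theorem of Shimura \cite[Theorem 4.13]{S}.

\head{Proposition 1.1}
Let the weights be independent continuous random variables, independent of the $Y_{ij}$. If $Np=\log N+c+o(1)$ with $c\in\mathbb{R}$, then the probability that $A$ has $N$ distinct eigenvalues tends to $(1+\lambda)e^{-\lambda}$, where $\lambda=2e^{-c}$.
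\par\medskip\noindent
Its proof uses both assumptions. Continuity of the weights excludes cancellations in the characteristic polynomial, so the problem becomes one about perfect matchings. The choice of $p$ makes isolated vertices the only likely obstruction to such a matching. The proposition decides whether the multiplicity of the zero eigenvalue is at most one. It does not give the multiplicity itself, and it does not describe the large degeneracy of sparser matrices.

The geometric multiplicity $N-\rank A$ is well understood. For bounded $Np$ it is governed by the matching formula of Karp and Sipser \cite{KS}. This was shown by Bordenave, Lelarge and Salez \cite{BLS1} for adjacency matrices, and by Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite{CEGHR} for general weights. Exact descriptions of the rank in various ranges are found in \cite{CV,AE,DGM,GKSS}. The rank, however, only counts the Jordan blocks at the origin, and a single block can be arbitrarily long. Sah, Sahasrabudhe and Sawhney \cite{SSS} proved that the eigenvalue distribution converges for unit weights and $p=d/N$, but weak convergence does not count the eigenvalues which are exactly zero. For generic weights, Zhang, Han, Xia and Li \cite{ZHXL} studied the probability of diagonalizability. Also for generic weights, the long cycles found by Krivelevich, Lubetzky and Sudakov \cite{KLS} and by Anastos and Frieze \cite{AF} bound the algebraic multiplicity from above, by $(2+o_d(1))e^{-d}N$, when $d=Np$ is a large constant.

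In this paper we find the algebraic multiplicity $m(A)$ of the zero eigenvalue, and its division into Jordan blocks, for all $p\le1/2$ and all non-zero weights. No continuity, moment or boundedness assumption is made on the weights. When they are independent and continuous, all non-zero eigenvalues are simple, so that we obtain the degeneracy of the whole spectrum.

The paper is arranged as follows. In \S2, the sizes of Jordan blocks are expressed through minors of $tI-A$. In \S3, we assume $Np\to d<\infty$ and prove that $N^{-1}\rank A^k$ converges in probability to
\[
\rho_k(d)=\min_{x_1,\dots,x_k\in[0,1]}\Big\{H(1,x_1)+\sum_{s=1}^{k-1}H(f(x_s),x_{s+1})+f(x_k)\Big\}, \tag{1.2}
\]
where
\[
f(x)=1-e^{-dx},\qquad
H(u,x)=\begin{cases}u-x+x\log(x/u),&x<u,\\ 0,&x\ge u,\end{cases} \tag{1.3}
\]
and $0\log0=0$. We put $\rho_0=1$ and $\rho(d)=\inf_k\rho_k(d)$.

Fixed powers cannot detect very long Jordan blocks, which cancellations among the weights might create. In \S4 we control such blocks by adding rows and columns one at a time. This adapts the method of \cite{SSS} from singular values to orders of vanishing.

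The main results, {\bf Theorems 5.1} and {\bf 5.3} and {\bf Corollary 5.4}, are proved in \S5. For arbitrary non-zero weights they give the following.
\begin{itemize}
\item[(i)] If $Np\to d<\infty$, then $m(A)/N\to1-\rho(d)$ in probability. The number of blocks of size $k$ at the origin, divided by $N$, tends to $\rho_{k-1}-2\rho_k+\rho_{k+1}$. The function $\rho$ vanishes exactly for $d\le1$, and $\rho(1+\epsilon)\sim2\epsilon^2$ as $\epsilon\downarrow0$.
\item[(ii)] If $Np\to\infty$ and $Np-\log N\to-\infty$, then $m(A)/(Ne^{-Np})\to2$ in probability. Blocks of size two carry all but a vanishing proportion of this multiplicity.
\item[(iii)] If $Np-\log N\to c$, the Jordan form at the origin converges in law to $\min(P_1,P_2)$ blocks of size two and $|P_1-P_2|$ blocks of size one. Here $P_1,P_2$ are independent Poisson variables with mean $e^{-c}$.
\end{itemize}
For independent continuous weights, the number of distinct eigenvalues is $N-\max(m(A)-1,0)$. Thus {\bf Proposition 1.1} is the probability of the single event $P_1+P_2\le1$ in (iii). For weights with atoms, our results concern the zero eigenvalue only.

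Throughout, $\IN=\{1,\dots,N\}$, $x_+=\max(x,0)$, and ``w.h.p.'' means with probability tending to one. The weights are deterministic unless stated otherwise and may depend on $N$. All limits are therefore uniform in the weights. By conditioning, they also hold for random non-zero weights independent of the $Y_{ij}$.

\section{Eigenvalue degeneracy and Jordan blocks}

\head{Definition 2.1}
For an $n\times n$ complex matrix $B$, let $k_1\ge k_2\ge\cdots$ be the sizes of its Jordan blocks with eigenvalue zero, followed by zeros. We define
\[
m_r(B)=\sum_{l>r}k_l,\qquad m(B)=m_0(B).
\]
Since $n-\rank B^k=\sum_l\min(k_l,k)$, the number of blocks of size $k\ge1$ is
\[
\rank B^{k-1}-2\rank B^k+\rank B^{k+1}. \tag{2.1}
\]
If $r\ge n/k$, then $k_{r+1}\le k$, and hence
\[
m_r(B)\le n-\rank B^k\le m(B). \tag{2.2}
\]
The next fact is known in control theory \cite{HM}. We include its short proof.

\head{Proposition 2.2}
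Let the weights be independent continuous random variables, independent of the $Y_{ij}$. Then almost surely all non-zero eigenvalues of $A$ are simple. In particular $A$ has $N-(m(A)-1)_+$ distinct eigenvalues.

\head{Proof}
Fix the $Y_{ij}$ and regard the weights as indeterminates. The polynomial $\det(tI-A)$ has degree at most one in each weight, so a repeated factor involves $t$ only. Setting all weights to zero shows that such a factor divides $t^N$. Therefore $\det(tI-A)=t^aq(t,z)$, with $q$ squarefree and monic in $t$. If $q\neq1$, its discriminant in $t$ is a non-zero polynomial in the weights, by Gauss's lemma. By Fubini's theorem, a non-zero polynomial in independent continuous variables is almost surely non-zero. \qed
\par\medskip
Let ${\cal O}=\CC[[t]]$. For a matrix $M$ over ${\cal O}$, let $\ord_q(M)$ be the least order of vanishing at $t=0$ of its $q\times q$ minors. We set $\ord_0(M)=0$, and $\ord_q(M)=\infty$ if there is no non-zero minor of that size. Multiplication by invertible matrices over ${\cal O}$ does not change $\ord_q$. By the Jordan decomposition, the Smith normal form of $tI-B$ over ${\cal O}$ has diagonal entries $t^{k_n},\dots,t^{k_1}$. Consequently
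\[
m_r(B)=\ord_{n-r}(tI-B),\qquad 0\le r\le n. \tag{2.3}
\]

\head{Lemma 2.3}
Let $M$ be a matrix over ${\cal O}$ with $q+r$ columns, where $r\ge1$ and $\ord_q(M)<\infty$. There are vectors $y^1,\dots,y^r\in{\cal O}^{q+r}$, linearly independent modulo $t$, with the following property. If $M'$ is obtained by adding any row to $M$, and $\ord_{q+1}(M')>\ord_q(M)+K$ for an integer $K\ge0$, then
\[
M'y^l\equiv0\pmod{t^{K+1}},\qquad l=1,\dots,r.
\]

\head{Proof}
Take a Smith form $PMQ$ with diagonal entries $t^{e_1},t^{e_2},\dots$, where $e_1\le\dots\le e_{q+r}$ and $e_i=\infty$ for a zero column. Let $y^l$ be column $q+l$ of $Q$. We have $\ord_q(M)=e_1+\dots+e_q$ and $\ord_{q+1}(M')\le\ord_q(M)+e_{q+1}$. So $e_{q+1}>K$, and $My^l\equiv0$ modulo $t^{K+1}$.

Let $c$ be the added row, and append $cQ$ to $PMQ$. The minor on the first $q$ rows and the new row, and on the columns $1,\dots,q,q+l$, equals $t^{\ord_q(M)}cy^l$. Hence $cy^l\equiv0$ modulo $t^{K+1}$ as well. \qed

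\section{Ranks of matrix powers and matchings of graphs}

In this section $Np\to d\in[0,\infty)$.

\subsection{The limiting constants}

The function $H$ is continuous on $[0,1]^2$. It is non-decreasing and $1$-Lipschitz in $u$, non-increasing in $x$, and $H(u,0)=u$. Differentiation in $x$ gives
\[
\min_{x\in[0,1]}\{\tau x+H(u,x)\}=u(1-e^{-\tau}),\qquad\tau\ge0, \tag{3.1}
\]
\[
\frac{(u-x)^2}{2u}\le H(u,x)\le\frac{(u-x)^2}{2x},\qquad0<x\le u. \tag{3.2}
\]
Call $H(f(x),x')$ the cost of a step from $x$ to $x'$, with $f(\infty)=1$. Then (1.2) is the least total cost of a sequence $\infty,x_1,\dots,x_k,0$. Since a step from $0$ to $0$ is free, $\rho_k$ decreases to $\rho$.

\head{Proposition 3.1}
The function $\rho$ vanishes on $[0,1]$, and is positive and continuous on $(1,\infty)$. Moreover $\rho(1+\epsilon)=2\epsilon^2+O(\epsilon^3)$ as $\epsilon\downarrow0$.

\head{Proof}
Let $\theta$ be the largest fixed point of $f$ in $[0,1]$. The sequence $\infty,1,f(1),f(f(1)),\dots$ costs nothing and converges to $\theta$. For $d\le1$ we have $\theta=0$, and so $\rho=0$.

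Let $d>1$. Then $\theta>0$ and $f(x)>x$ on $(0,\theta)$. In any sequence we may replace $x_s$ by $\min(\theta,x_1,\dots,x_s)$, start from $\theta$, and delete repetitions. By monotonicity of $H$ the cost does not increase. Thus $\rho$ is the infimum of the costs of finite sequences $\theta=x_0>x_1>\dots>0$. Each of them has a step across $\theta/2$, so $\rho\ge H(f(\theta/2),\theta/2)>0$.

As an infimum of continuous functions, $\rho$ is upper semicontinuous. For the other direction, fix a small $\delta>0$, let $d'$ be close to $d$, and take a decreasing sequence for $d'$ of cost at most $2$. Let $x_a$ be its last term with $x_a\ge\theta-\delta$, and $x_b$ its first term with $x_b\le\delta$. Each step from a point of $[\delta,\theta-\delta]$ costs at least some $c_\delta>0$, uniformly for $d'$ near $d$. Hence $b-a\le1+2/c_\delta$. The cost of $\theta,x_{a+1},\dots,x_b,0$ for $d$ exceeds the original cost by at most $2d\delta+(1+2/c_\delta)|d-d'|$. Letting $d'\to d$ and then $\delta\to0$ proves lower semicontinuity.

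Now put $d=1+\epsilon$ and $\psi(x)=1-x/f(x)$. We have $\psi(0)=1-1/d$, $\psi(\theta)=0$, $-1\le\psi'\le-1/2$ and $\psi'(x)=-1/2+O(x)$. It follows that $\theta=2\epsilon+O(\epsilon^2)$ and $\int_0^\theta\psi=\epsilon^2+O(\epsilon^3)$. Consider a step from $x\le\theta$ to $x-h$, and write $u=f(x)\le\theta$. By (3.2), its cost is at least
\[
\frac{(u\psi(x)+h)^2}{2u}\ge\max\Big(2h\psi(x),\frac{h^2}{2\theta}\Big)
\ge(1-2\theta)(2h\psi(x)+h^2)\ge2(1-2\theta)\int_{x-h}^x\psi .
\]
Summing over the steps gives the lower bound. For $h=u\psi(x)$, (3.2) shows that the cost is at most
\[
\frac{2h\psi(x)}{1-2\psi(x)}\le\frac{2}{1-2\epsilon}\int_{x-h}^x\psi .
\]
Starting just below $\theta$, such steps converge to $0$. The first step from $\theta$ and the last step to $0$ can be made arbitrarily cheap, which gives the upper bound. \qed

\subsection{Products of independent matrices}

We first replace $A^k$ by a product of independent matrices. The proof compares the expected rank with Hopf's solution of the equation $\partial_uR=f(\partial_\tau R)$. Hamilton--Jacobi equations are used in a similar way for free energies by Mourrat \cite{M}, and the idea of adding single coordinates to a random linear system appears in \cite{CEGHR}.

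\head{Proposition 3.2}
Let $G_1,G_2,\dots$ be independent copies of (1.1) with independent standard Gaussian weights. For each fixed $k$, $N^{-1}\rank(G_k\cdots G_1)\to\rho_k(d)$ in probability.

\head{Proof}
All minima below are over $[0,1]$. Define continuous functions
\[
V_0(x)=H(1,x),\qquad V_{k+1}(x')=\min_x\{V_k(x)+H(f(x),x')\}.
\]
Then $\rho_{k+1}=\min_x\{f(x)+V_k(x)\}$. Keep each row of $G_k\cdots G_1$ independently with probability $1-e^{-\tau}$, and let $Ng_k(\tau)$ be the expected dimension of the span of the kept rows. We prove by induction that
\[
g_k(\tau)\to\min_x\{\tau x+V_k(x)\}\quad\text{uniformly in }\tau\ge0. \tag{3.3}
\]
For $k=0$ the product is the identity matrix, and (3.3) follows from (3.1).

Assume (3.3) for $k$, and let $v_1,\dots,v_N$ be the rows of $G_k\cdots G_1$. Let $w_1,w_2,\dots$ be linear combinations of them, whose coefficient vectors are independent copies of a row of $G_{k+1}$. Take also independent exponential variables $\eta_j$ of mean one, and a Poisson process $\Pi$ of rate one. For $u\in[0,1]$ and $\tau\ge0$, set
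\[
W(u,\tau)={\rm span}\big(\{w_i:i\le\Pi(uN)\}\cup\{v_j:\eta_j\le\tau\}\big),
\]
\[
R(u,\tau)=\frac1N\EE\dim W(u,\tau),\qquad\xi=\frac1N\#\{j:v_j\notin W(u,\tau)\}.
\]
Almost surely, a new $w_i$ lies outside $W$ exactly when it involves some $v_j\notin W$. Hence the smooth function $R$ satisfies
\[
\partial_\tau R=\EE\xi,\qquad\partial_uR=\EE[1-(1-p)^{N\xi}]=\EE f(\xi)+o(1), \tag{3.4}
\]
uniformly in $u$ and $\tau$. The dimension of $W$ changes by at most one if we change one row of one $G_s$, one coefficient vector or one $\eta_j$, or increase $\Pi(uN)$ by one. The Efron--Stein inequality, applied conditionally on $\Pi$, therefore gives ${\rm Var}(\dim W)=O(N)$. We claim that
\[
R(u,0)\to\min_x\{uf(x)+V_k(x)\}\quad\text{uniformly in }u\in[0,1]. \tag{3.5}
\]

(1) Upper bound. Let $y\mapsto a+by$ be the tangent to the concave function $f$ at $x$. By (3.4), $\partial_uR\le a+b\,\partial_\tau R+o(1)$. Integrating along the segment from $(u,0)$ to $(0,bu)$ and using (3.3), we get
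\[
R(u,0)\le au+g_k(bu)+o(1)\le uf(x)+V_k(x)+o(1).
\]

(2) Lower bound. Fix a positive integer $L$, put $\sigma=L^{-2}$, and write $DR(u,\tau)=(R(u,\tau+\sigma)-R(u,\tau))/\sigma$. Condition on all the vectors, on $\Pi$ and on the set $\{j:\eta_j\le\tau\}$. The conditional expectation of
\[
\frac{\dim W(u,\tau+\sigma)-\dim W(u,\tau)}{\sigma N}
\]
is at most $\xi$. It has mean $DR$ and variance $O(\sigma^{-2}N^{-1})$. Since $f$ is non-decreasing and $d$-Lipschitz on $[0,\infty)$, (3.4) yields
\[
\partial_uR\ge f(DR)-o(1). \tag{3.6}
\]
We compare $R$ with the bounded function
\[
U(u,\tau)=-\frac1L\log\sum_{x\in\{0,1/L,\dots,1\}}e^{-L(\tau x+uf(x)+V_k(x))}.
\]
As $L\to\infty$, $U$ converges uniformly to $\min_x\{\tau x+uf(x)+V_k(x)\}$, as one sees by rounding a minimizer down to the grid. The derivatives $\partial_\tau U$ and $\partial_uU$ are the averages of $x$ and $f(x)$ under one probability measure, and $|\partial_\tau^2U|\le L$. By Jensen's inequality,
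\[
\partial_uU\le f(\partial_\tau U)\le f(DU)+d/L. \tag{3.7}
\]
The function $\Phi=R-U+(\tau+(2d+1)u)/L$ attains its minimum on $[0,1]\times[0,\infty)$. At a minimum point $DR\ge DU-1/L$, so (3.6) and (3.7) give $\partial_u\Phi\ge1/L-o(1)$ there. For large $N$, this forces the point to have $u=0$. Therefore
\[
R(u,0)-U(u,0)\ge\inf_\tau\{g_k(\tau)-U(0,\tau)\}-(2d+1)/L .
\]
We let $N\to\infty$ and then $L\to\infty$. In view of (3.3), this completes the proof of (3.5).

Replacing $\Pi(uN)$ by a binomial variable with parameters $N$ and $u$ changes $R(u,0)$ by $O(N^{-1/2})$. Hence, uniformly in $\tau$,
\[
g_{k+1}(\tau)\to\min_x\{(1-e^{-\tau})f(x)+V_k(x)\}=\min_{x'}\{\tau x'+V_{k+1}(x')\},
\]
where (3.1) gives the equality. This closes the induction. The case $u=1$ shows that $N^{-1}\EE\rank(G_{k+1}\cdots G_1)\to\rho_{k+1}$, and the variance of this rank is $O(N)$ as above. \qed

\subsection{Powers of a matrix with arbitrary weights}

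The graph of a matrix $M$ is the bipartite graph joining row $i$ to column $j$ when $M_{ij}\ne0$. Let $\nu(M)$ be the size of its largest matching. Expansion of minors shows that $\rank M\le\nu(M)$. For generic weights, a combinatorial formula for the ranks of powers is due to Poljak \cite{P}. For arbitrary weights we use the following lemma. Its last step, bounding the number of small singular values by a determinant, is borrowed from L\"uck's approximation theorem \cite{L}.

\head{Lemma 3.3}
Let $\Delta\ge1$ and $h\ge2$ be integers. If the graph of a complex matrix $M$ has degrees at most $\Delta$ and no cycle of length at most $2h$, then
\[
\rank M\ge\Big(1-\frac{4\log\Delta}{\log h}-e^{-\sqrt h}\Big)\nu(M).
\]

\head{Proof}
Passing to a submatrix, we may assume that $M$ is square, of size $\nu=\nu(M)$. Choose a perfect matching which maximizes the product of the moduli of its entries. By duality for the assignment problem, there are real numbers $a_i,b_j$ with $\log|M_{ij}|\le a_i+b_j$ for all $i,j$, with equality on the matching. After scaling and permuting rows and columns, we thus have $M=I+C$, where $C_{ii}=0$ and $|C_{ij}|\le1$.

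The polynomial $\det(I+\omega C)$ equals $1$ at $\omega=0$. So there is $\omega$ with $|\omega|=1$ for which $M'=I+\omega C$ has $|\det M'|\ge1$. Both $M$ and $M'$ have operator norm at most $\Delta$. A closed walk of length at most $2h$ runs on a tree, and crosses each edge equally often in both directions. For $j\le h$, the trace of $(MM^*)^j$ therefore depends only on the moduli of the entries, and is the same for $M$ and $M'$.

Let $y_1,\dots,y_\nu\in(0,1]$ be the eigenvalues of $M'M'^*/\Delta^2$. Then
\[
\nu-\rank M\le{\rm tr}\,(I-MM^*/\Delta^2)^h=\sum_i(1-y_i)^h .
\]
Since $\sum_i\log(1/y_i)\le2\nu\log\Delta$, at most $4\nu\log\Delta/\log h$ of the $y_i$ are below $h^{-1/2}$. Every other term of the sum is at most $e^{-\sqrt h}$. \qed
\par\medskip
We also need a theorem of Bordenave, Lelarge and Salez \cite[Theorem 1]{BLS2}, proved for bounded degrees by Elek and Lippner \cite{EL}.

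\head{Proposition 3.4}
Suppose that a sequence of finite graphs, each rooted at a uniformly chosen vertex, converges locally in law to a random locally finite rooted graph. Then the matching number divided by the number of vertices converges to a constant which depends only on the limit law.
\par\medskip
For $V\subset\IN$, let $A_V$ be the principal submatrix of $A$ on $V$. Its rows and columns keep their original indices.

\head{Theorem 3.5}
Let $Np\to d<\infty$, and fix $k\ge1$. For arbitrary non-zero weights, $N^{-1}\rank A^k\to\rho_k(d)$ in probability. Moreover, for every $\delta>0$, w.h.p.
\[
\rank(A_{V'})^k\ge\rank(A_V)^k-\delta N\quad\text{for all }V\subset V'\subset\IN. \tag{3.8}
\]

\head{Proof}
For $n\times n$ matrices $B_1,\dots,B_k$, let ${\cal L}(B_1,\dots,B_k)$ be the $kn\times kn$ matrix of the linear system
\[
B_sy_s-y_{s+1}=0\quad(1\le s<k),\qquad B_ky_k=0 .
\]
Its kernel is isomorphic to that of $B_k\cdots B_1$, so
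\[
\rank{\cal L}(B_1,\dots,B_k)=(k-1)n+\rank(B_k\cdots B_1). \tag{3.9}
\]
Label the rows and columns by an index $i$ and a level $s$. Row $(i,s)$ is joined to column $(j,s)$ when $(B_s)_{ij}\ne0$. For $s<k$ it is also joined to column $(i,s+1)$, and we call these two vertices partners.

Put ${\cal L}={\cal L}(A,\dots,A)$ and ${\cal L}'={\cal L}(G_1,\dots,G_k)$. Explore a ball of fixed radius around a uniform vertex in the graph of ${\cal L}$. The number of vertices met is tight, so w.h.p. every newly found non-zero entry of $A$ leads to an index not seen before. Each index then occurs in only one vertex and its partner, and no row or column of $A$ is needed twice. The ball thus converges in law to a ball in a random tree. In this tree every vertex has, apart from its parent and its partner, an independent Poisson$(d)$ number of neighbours on its own level. Balls around two independent roots are asymptotically independent for the same reason. Hence the empirical law of the balls converges in probability.

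The same argument applies to ${\cal L}'$ and gives the same tree. Using {\bf Proposition 3.4} along almost surely convergent subsequences, we find that $(\nu({\cal L})-\nu({\cal L}'))/N\to0$ in probability.

Fix $\epsilon>0$. Choose $\Delta$ such that w.h.p. at most $\epsilon N/2$ vertices have degree above $\Delta$. Then choose $h$ such that the factor in {\bf Lemma 3.3} is at least $1-\epsilon$. Since the limit is a tree, w.h.p. at most $\epsilon N/2$ vertices lie on cycles of length at most $2h$. Deleting both sets of vertices, we see that w.h.p. every submatrix $M$ of ${\cal L}$ or ${\cal L}'$ satisfies
\[
\nu(M)-(k+1)\epsilon N\le\rank M\le\nu(M). \tag{3.10}
\]
The first assertion follows from (3.9), (3.10) and {\bf Proposition 3.2}. The partner edges with indices in $V'\setminus V$ show that
\[
\nu({\cal L}(A_{V'},\dots,A_{V'}))\ge\nu({\cal L}(A_V,\dots,A_V))+(k-1)\#(V'\setminus V).
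\]
Together with (3.9) and (3.10), this gives (3.8). \qed

\section{Jordan blocks under the addition of rows and columns}

By (2.2), fixed powers bound $m_r$ only when $r$ is proportional to $N$. We now show how to lower $r$ by adding random rows and columns. Random walks of this kind were used for the corank by Costello and Vu \cite{CV}, and for windows of singular values by Sah, Sahasrabudhe and Sawhney \cite{SSS}. From \cite{SSS} we also take the notion of expansion used in {\bf Lemma 4.5}, and the device of adding heavy rows and columns last in \S5.1.

\head{Definition 4.1}
An $(r,K)$-system of a square matrix $B$ is a family of vectors $x_h^l$ ($1\le l\le r$, $0\le h\le K$) such that $x_0^1,\dots,x_0^r$ are linearly independent and
\[
Bx_0^l=0,\qquad Bx_h^l=x_{h-1}^l\quad(h\ge1).
\]
Let $S_h$ be the union of the supports of all $x_g^l$ with $g\le h$. We call $\#S_K$ the size of the system. Given a positive integer $s_*$, let $\kappa_r(B)$ be the least $K\ge0$ for which $B$ has no $(r,K)$-system of size at most $s_*$.
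\par\medskip
The equations say that $(tI-B)\sum_hx_h^lt^h\equiv0$ modulo $t^{K+1}$. Every system has three properties.
\begin{itemize}
\item[(a)] $\#S_h\ge r(h+1)$. Indeed, applying a power of $B$ to a linear relation shows that all the $x_g^l$ are linearly independent.
\item[(b)] For $h\ge1$, every row of $B$ with index in $S_{h-1}$ has a non-zero entry in the columns $S_h$.
\item[(c)] No row of $B$ with index outside $S_h$ has exactly one non-zero entry in the columns $S_h$. Otherwise some $Bx_g^l$ with $g\le h$ would be non-zero at that index.
\end{itemize}
By (a), $\kappa_r(B)$ is finite. It is non-increasing in $r$.

We call a random vector $a\in\CC^n$ $\eta$-diffuse if $\PP(\sum_ja_jy_j=y)\le\eta$ whenever $y,y_1,\dots,y_n$ belong to a complex vector space and at least $s_*$ of the $y_j$ are non-zero.

\head{Lemma 4.2}
Let $z_1,\dots,z_n\ne0$, and let $J$ be a random subset of $\{1,\dots,n\}$. Given $J$, let the coordinates $a_j$ with $j\in J$ be independent and uniform on $\{0,z_j\}$, and let the others be constants. Suppose that, for every $S$ with $\#S\ge s_*$, the variable $\#(S\cap J)$ has mean at least $L$ and variance at most its mean. Then $a$ is $(4/L+\sqrt{2/L})$-diffuse.

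\head{Proof}
The Littlewood--Offord inequality of Erd\H{o}s \cite{E} states that the sum of a uniformly random subfamily of $s$ non-zero real numbers takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$. It extends to non-zero vectors by applying a real linear functional which vanishes on none of them. Take $S=\{j:y_j\ne0\}$. Chebyshev's inequality gives $\#(S\cap J)\ge L/2$ with probability at least $1-4/L$, and we apply the bound conditionally on $J$. \qed

\head{Lemma 4.3}
Fix an $n\times n$ matrix $B$, a number $z$ and $1\le r\le n$. Let $a,b$ be independent $\eta$-diffuse vectors, and put
\[
B'=\begin{pmatrix}B&b\\ a^\top&z\end{pmatrix}.
\]
Then always $m_{r+1}(B')\le m_r(B)$. With probability at least $1-2\eta$,
\[
m_{r-1}(B')\le m_r(B)+\kappa_r(B^\top)+\kappa_r(B'). \tag{4.1}
\]

\head{Proof}
The first claim follows from (2.3), because $tI-B$ is a submatrix of $tI-B'$. Let $M_1$ consist of the first $n$ rows of $tI-B'$. It suffices to show that each of the inequalities
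\[
\ord_{n-r+1}(M_1)\le\ord_{n-r}(tI-B)+\kappa_r(B^\top), \tag{4.2}
\]
\[
\ord_{n-r+2}(tI-B')\le\ord_{n-r+1}(M_1)+\kappa_r(B') \tag{4.3}
\]
fails with probability at most $\eta$.

For (4.3), condition on $b$. Apply {\bf Lemma 2.3} to $M_1$, which has rank $n$, with $q=n-r+1$. Write $y_j=(y_j^1,\dots,y_j^r)$ for the $j$-th coordinates of the resulting vectors. Let $h$ be the least integer such that more than $s_*$ of the $y_j$ are non-zero modulo $t^{h+1}$, with $h=\infty$ if there is none. Neither the $y_j$ nor $h$ depend on $a$.

If (4.3) fails, then the coefficients of the $y^l$ form an $(r,K)$-system of $B'$ with $K=\kappa_r(B')$. Its size exceeds $s_*$, so $h\le K$. The last row of $tI-B'$ then gives
\[
\sum_{j=1}^na_jy_j\equiv(t-z)y_{n+1}\pmod{t^{h+1}}.
\]
This is a fixed equation in the vector space $({\cal O}/t^{h+1}{\cal O})^r$, with at least $s_*$ non-zero coefficients on the left. Its probability is at most $\eta$.

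For (4.2), apply {\bf Lemma 2.3} to $tI-B^\top$, with $q=n-r$ and added row $-b^\top$, and define $y_j$ and $h$ as before. If (4.2) fails, we obtain an $(r,\kappa_r(B^\top))$-system of $B^\top$. So $h\le\kappa_r(B^\top)$ and $\sum_jb_jy_j\equiv0$ modulo $t^{h+1}$. This again has probability at most $\eta$. \qed

\head{Proposition 4.4}
For every $\epsilon\in(0,1/2]$ there is $\eta>0$, depending only on $\epsilon$, with the following property. Let $B_T$ be a fixed square matrix of size $N-T$. For $j=T,\dots,1$, let $B_{j-1}$ be obtained from $B_j$ as in {\bf Lemma 4.3}, where the $2T$ added vectors are independent and $\eta$-diffuse. Let $0\le r\le N-3T$ and $\ell_j=r+\lceil(1-\epsilon)j\rceil$. Then, with probability at least $1-\epsilon$,
\[
m_r(B_0)\le m_{\ell_T}(B_T)+\sum_{j=1}^T\big\{\kappa_{\ell_j}(B_j^\top)+\kappa_{\ell_j}(B_{j-1})\big\}. \tag{4.4}
\]

\head{Proof}
Set $r_T=\ell_T$. Call step $j$ a success if (4.1) holds for $B_j$, $B_{j-1}$ and $r_j$. Put $r_{j-1}=\max(\ell_{j-1},r_j-1)$ after a success, and $r_{j-1}=r_j+1$ after a failure. For $j\ge1$ we have $1\le\ell_j\le r_j\le r+2T\le N-T$. So {\bf Lemma 4.3} applies, and each step fails with conditional probability at most $2\eta$. In both cases, monotonicity of $m_r$ and $\kappa_r$ in $r$ gives
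\[
m_{r_{j-1}}(B_{j-1})\le m_{r_j}(B_j)+\kappa_{\ell_j}(B_j^\top)+\kappa_{\ell_j}(B_{j-1}).
\]
Thus (4.4) holds whenever $r_0=r$.

Let $F_j$ be the number of failures among the steps $1,\dots,j$. Solving the recursion, we get
\[
r_0=\max_{0\le j\le T}(\ell_j-j+2F_j)=r+\max_{0\le j\le T}(2F_j-\lfloor\epsilon j\rfloor).
\]
Hence
\[
\PP(r_0\ne r)\le\sum_{j=1}^T\PP(F_j>\epsilon j/2)\le\sum_{j\ge1}2^j(2\eta)^{\epsilon j/2},
\]
which is at most $\epsilon$ for small $\eta$. \qed
\par\medskip
The next lemma bounds the terms of the sum in (4.4). From now on, $\alpha=1/20$.

\head{Lemma 4.5}
For every $d_0>1$ there is $\gamma\in(0,1/3)$ with the following property. Let $Np\ge d_0$, and let $U\subset\IN$ be a deterministic set with $\#U\le\gamma N$. Then w.h.p., for all $V\supset\IN\setminus U$ and all $r\ge1$, every $(r,K)$-system of $A_V$ or $A_V^\top$ of size at most $\gamma/p$ satisfies $K\le21(N/r)^\alpha$.

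\head{Proof}
By symmetry it suffices to treat $A_V$. Write $d=Np$. For $N^\alpha\le s\le\gamma/p$, put $\beta=(s/N)^\alpha\le\gamma^\alpha$. Call a pair $S'\subset S\subset\IN$ with $\#S=s$ bad if the following three conditions hold: $\#(S\setminus S')\le\beta s$; every row in $S'$ has a non-zero entry in the columns $S$; and no row outside $S\cup U$ has exactly one.

There are at most $(eN/s)^s(e/\beta)^{\beta s}$ pairs satisfying the first condition. The rows are independent, and $(1-p)^{s-1}\ge1-\gamma$. So the other two conditions hold with probability at most
\[
(ps)^{(1-\beta)s}e^{-(1-2\gamma)(1-\gamma)ds}\le(ps)^s(N/s)^{\beta s}e^{-(1-3\gamma)ds}.
\]
The expected number of bad pairs with $\#S=s$ is therefore at most
\[
\big\{d\,e^{1-(1-3\gamma)d}\,(e\beta^{-21})^\beta\big\}^s .
\]
We have $d_0e^{1-d_0}<1$, and $de^{-(1-3\gamma)d}$ decreases for $d\ge1/(1-3\gamma)$. For small $\gamma$, the expression in braces is thus bounded by a constant less than one, uniformly in $d\ge d_0$ and $s$. Summing over $s\ge N^\alpha$, we find that w.h.p. there is no bad pair.

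On this event take a system as in the statement, and put $s_h=\#S_h$. By (a), at most $N^\alpha/r\le(N/r)^\alpha$ values of $h$ have $s_h<N^\alpha$. For every other $h\ge1$, the pair $S_{h-1}\subset S_h$ is not bad, so (b) and (c) force $s_h-s_{h-1}>s_h(s_h/N)^\alpha$. Hence
\[
(N/s_{h-1})^\alpha-(N/s_h)^\alpha\ge\alpha N^\alpha s_h^{-\alpha-1}(s_h-s_{h-1})>\alpha .
\]
Since $(N/s_0)^\alpha\le(N/r)^\alpha$, there are at most $20(N/r)^\alpha$ such values of $h$. \qed
\par\medskip
We shall use this bound together with the elementary estimate
\[
44\sum_{1\le j\le x}(2N/j)^\alpha\le50N^\alpha x^{1-\alpha},\qquad x\ge0. \tag{4.5}
\]

\section{Eigenvalue degeneracy for sparse random matrices}

\subsection{Bounded mean degree}

We can now prove the first main theorem.

\head{Theorem 5.1}
Let $Np\to d\in[0,\infty)$, and let the weights be arbitrary non-zero complex numbers. Let $b_k(A)$ be the number of Jordan blocks of $A$ with size $k$ and eigenvalue zero. Then, in probability,
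\[
\frac{m(A)}N\to1-\rho(d),\qquad\frac{b_k(A)}N\to\rho_{k-1}(d)-2\rho_k(d)+\rho_{k+1}(d)\quad(k\ge1).
\]

\head{Proof}
The second limit follows from (2.1) and {\bf Theorem 3.5}. By (2.2) and the same theorem, w.h.p. $m(A)/N\ge1-\rho(d)-\epsilon$ for every fixed $\epsilon>0$. Since $\rho=0$ for $d\le1$, only the upper bound for $d>1$ remains.

Take $\gamma$ from {\bf Lemma 4.5} with $d_0=(1+d)/2$. Put $s_*=\lfloor\gamma/p\rfloor$ and $c_0=\gamma/(3d)$, so that $s_*\ge2c_0N$ for large $N$. Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,c_0)$. Let $U$ consist of the last $\lfloor\delta N\rfloor$ indices, and let $V=\IN\setminus U$.

For a large fixed integer $D$, define a law $\pi$ on subsets of $V$ as follows: choose a uniform subset $J$ of size $D$, and keep each of its elements independently with probability $1/2$. For $i\in U$, consider the pair of sets
\[
\big(\{j\in V:Y_{ij}=1\},\ \{j\in V:Y_{ji}=1\}\big).
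\]
These pairs are independent of one another and of the remaining entries. The two sets are independent, each is uniform given its size, and each size $0,\dots,D$ has probability bounded away from zero. So the law of the pair is at least $c_D\,\pi\otimes\pi$ for large $N$, with a constant $c_D\in(0,1)$.

We may therefore generate $A$ by marking each $i\in U$ independently with probability $c_D$. The pair of a marked index is drawn from $\pi\otimes\pi$, and that of an unmarked index from the normalized remainder of the law. W.h.p. the number $T$ of marked indices satisfies $c_D\delta N/2\le T\le\delta N$.

Condition on the marks, and on all entries other than those in the pairs of marked indices. Let $B_T$ be the principal submatrix on the unmarked indices of $\IN$. Adding the marked indices one by one, we reach $A$, up to a simultaneous permutation of rows and columns. A set $S$ with $\#S\ge s_*$ has at least $c_0N$ elements in $V$. Thus $\#(S\cap J)$ is hypergeometric with mean at least $c_0D$. By {\bf Lemma 4.2}, if $D$ is large in terms of $\epsilon$ and $c_0$, then {\bf Proposition 4.4} applies with $r=0$.

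On the event of {\bf Lemma 4.5}, each of the two terms with index $j$ in (4.4) is at most $22(N/\ell_j)^\alpha\le22(2N/j)^\alpha$. By (4.5), with probability at least $1-\epsilon-o(1)$,
\[
m(A)\le m_{\ell_T}(B_T)+50\,\delta^{1-\alpha}N.
\]
Put $k=\lceil4/(c_D\delta)\rceil$, which does not depend on $N$. W.h.p. $\ell_T\ge T/2\ge N/k$, and then (2.2) and (3.8) give
\[
m_{\ell_T}(B_T)\le N-\rank(B_T)^k\le N-\rank(A_V)^k+\delta N .
\]
The matrix $A_V$ has the form (1.1), with mean degree tending to $(1-\delta)d$. We apply {\bf Theorem 3.5} to it and use $\rho_k\ge\rho$. With probability at least $1-\epsilon-o(1)$,
\[
\frac{m(A)}N\le1-(1-\delta)\rho((1-\delta)d)+2\delta+50\,\delta^{1-\alpha}.
\]
By {\bf Proposition 3.1}, the right side tends to $1-\rho(d)$ as $\delta\to0$. Since $\epsilon$ is arbitrary, the theorem follows. \qed

\subsection{Diverging mean degree}

In this subsection $d=Np\to\infty$ and $p\le1/2$. Let $X^R$ and $X^C$ be the numbers of zero rows and zero columns of $A$, and let $Z$ be the set of indices of the zero columns. We put
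\[
\mu=Ne^{-d},\qquad\mu_1=Ne^{-1.1d}.
\]
Since $\EE X^R=\EE X^C\le\mu$, w.h.p. $X^R,X^C\le Ne^{-d/2}$. To find the exact leading term of $m(A)$, we need more information on systems of small size.

\head{Lemma 5.2}
Fix $L\ge1$ and let $s_*=\lceil L/p\rceil$. W.h.p., for every $S\subset\IN\setminus Z$ with $\mu_1<\#S\le s_*$, there is a row $i\notin S\cup Z$ with $i\le N-2\#S-2\#Z$ which has exactly one non-zero entry in the columns $S$.

\head{Proof}
Fix $S$ with $\#S=s$, and condition on the other columns. On the event that no column in $S$ is zero, this determines $Z$. We may restrict to $\#Z\le Ne^{-d/2}$. The set $E$ of rows excluded in the statement is then fixed, and $\#E\le3s+3\#Z=o(N)$. Let $\zeta_i$ be the number of non-zero entries of row $i$ in the columns $S$. These are independent binomial variables with parameters $s$ and $p$. If $S$ violates the lemma, then $\zeta_i\ne1$ for all $i\notin E$, and $\sum_i\zeta_i\ge s$. We bound the probability $P$ of this event in three cases, for large $N$.

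(1) $ps>1/10$. As $(1-p)^{s-1}\ge e^{-2L}$, we have $P\le\exp(-e^{-2L}ds/2)$. There are at most $(10ed)^s$ sets $S$.

(2) $ps\le1/10$ and $s\ge Ne^{-d/2}$. Now $\PP(\zeta_i=1)\ge0.9ps$, so $P\le e^{-0.8ds}$. There are at most $e^{(1+d/2)s}$ sets.

(3) $\mu_1<s<Ne^{-d/2}$. Put $w=e^{d/5}$, so that $wps=o(1)$. Then
\[
\EE w^{\zeta_i}\le e^{wps},\qquad\EE[w^{\zeta_i};\zeta_i\ne1]\le1-ps+2(wps)^2 .
\]
We also have $wp\#E\le6de^{-0.3d}$ and $Nw^2p^2s\le d^2e^{-0.1d}$. Markov's inequality yields
\[
P\le w^{-s}\exp\{wps\#E-ps(N-\#E)+2N(wps)^2\}=e^{-(1.2d-o(1))s}.
\]
There are at most $e^{(1+1.1d)s}$ sets.

In every case, the sets of size $s$ contribute at most $e^{-c_Lds}$ with $c_L>0$. The sum over $s\ge1$ tends to zero. \qed

\head{Theorem 5.3}
Let $Np\to\infty$ and $p\le1/2$, and let the weights be arbitrary non-zero complex numbers. For every deterministic sequence of integers $r=r(N)\ge0$,
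\[
\frac{m_r(A)-(X^R-r)_+-(X^C-r)_+}{Ne^{-Np}}\to0\quad\text{in probability}.
\]

\head{Proof}
Since $m_r$ is non-increasing in $r$ and w.h.p. $X^R,X^C\le N/2$, we may assume $r\le N/2$.

We first bound $m_r(A)$ from below. A minor of $tI-A$ of size $N-r$ uses at least $(X^R-r)_+$ zero rows and $(X^C-r)_+$ zero columns of $A$. In a non-zero term of its expansion, each of these lines is covered by a diagonal entry $t$. One such entry covers two of them only if its index labels both a zero row and a zero column. If $X'$ is the number of such indices, (2.3) gives
\[
m_r(A)\ge(X^R-r)_++(X^C-r)_+-X'.
\]
Here $\EE X'=N(1-p)^{2N-1}=o(\mu)$, which proves the lower bound.

For the upper bound, fix $\epsilon\in(0,1/2]$ and a large $L\ge1/\epsilon$. Put $s_*=\lceil L/p\rceil$ and $T=2s_*=o(N)$. Let $B_j$ be the principal submatrix on the first $N-j$ indices. A Bernoulli variable with parameter $p$ is the product of independent ones with parameters $2p$ and $1/2$. So {\bf Lemma 4.2} applies to the added rows and columns. If $L$ is large, {\bf Proposition 4.4} applies conditionally on $B_T$ and the diagonal of $A$.

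An element of a subspace of codimension $q$ has $q$ coordinates which are determined by the others. Hence a row of $B_T$ lies in a given such subspace with probability at most $(1-p)^q$; this is Odlyzko's argument. Exposing the rows in turn gives $\EE\dim\ker B_T\le1/p$. As $\ell_T\ge s_*$, we get $m_{\ell_T}(B_T)=0$ with probability at least $1-\epsilon$.

We next estimate the sum in (4.4). Assume $X^C\le Ne^{-d/2}$, the event of {\bf Lemma 5.2}, and the event of {\bf Lemma 4.5} with $d_0=2$ and $U$ the last $T$ indices. Let $B$ be $B_j$ or $B_{j-1}$, and let $\ell=\ell_j\ge j/2$. Suppose that $B$ has an $(\ell,K)$-system of size at most $s_*$, and put $S=S_K\setminus Z$. By (a), $2\#S+2\#Z\ge2\ell\ge j$, so every row $i\le N-2\#S-2\#Z$ belongs to $B$. Property (c) and {\bf Lemma 5.2} now force $\#S\le\mu_1$. This has three consequences.

First, $\ell\le\#S_K\le X^C+\mu_1$. Second, if $K\ge1$, the independent vectors $x_0^l=Bx_1^l$ lie in the span of the columns $S$, so $\ell\le\mu_1$. Third, $\#S_K\le2Ne^{-d/2}\le\gamma/p$, so $K\le21(N/\ell)^\alpha$. We conclude that
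\[
\kappa_\ell(B)\le\begin{cases}0,&\ell>X^C+\mu_1,\\ 1,&\mu_1<\ell\le X^C+\mu_1,\\ 22(N/\ell)^\alpha,&\ell\le\mu_1.\end{cases}
\]
By symmetry, w.h.p. the same bounds hold for $B^\top$ with $X^R$ in place of $X^C$.

For $X\ge0$, the number of $j\ge1$ with $\ell_j\le X+\mu_1$ is at most
\[
\frac{(X+\mu_1-r)_+}{1-\epsilon}\le(X-r)_++2\epsilon X+2\mu_1 .
\]
The terms with $\ell_j\le\mu_1$ have $j\le2\mu_1$. By (4.5), they contribute $O(N^\alpha\mu_1^{1-\alpha})=O(Ne^{-1.045d})=o(\mu)$. Thus, with probability at least $1-2\epsilon-o(1)$,
\[
m_r(A)\le(X^R-r)_++(X^C-r)_++2\epsilon(X^R+X^C)+o(\mu).
\]
For $\delta>0$, Markov's inequality gives $\PP(2\epsilon(X^R+X^C)>\delta\mu)\le4\epsilon/\delta$. Letting $\epsilon\to0$ finishes the proof. \qed

\head{Corollary 5.4}
Under the assumptions of {\bf Theorem 5.3}, the following statements hold.
\par\medskip\noindent
(1) If $Np-\log N\to-\infty$, then $m(A)/\mu\to2$ and $b_2(A)/\mu\to1$ in probability.
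\par\medskip\noindent
(2) If $Np-\log N\to c\in\mathbb{R}$, then w.h.p.
\[
b_1(A)=|X^R-X^C|,\qquad b_2(A)=\min(X^R,X^C),\qquad b_k(A)=0\ \text{ for all }k\ge3.
\]
The pair $(X^R,X^C)$ converges in law to two independent Poisson variables with mean $e^{-c}$. In particular, $m(A)$ converges in law to a Poisson variable with mean $2e^{-c}$.
\par\medskip\noindent
(3) If $Np-\log N\to+\infty$, then w.h.p. $m(A)=0$.

\head{Proof}
(1) Each of $X^R$ and $X^C$ is binomial with mean $(1+o(1))\mu\to\infty$. Hence $m_{\lfloor u\mu\rfloor}(A)/\mu\to2(1-u)_+$ in probability, for each fixed $u\ge0$. For a small $\delta>0$, the averages of $k_l$ over $l\le\delta\mu$ and over $(1-\delta)\mu<l\le\mu$ therefore both tend to $2$. The $k_l$ are non-increasing integers, so w.h.p. $k_l=2$ for $\delta\mu\le l\le(1-\delta)\mu$. Together with $2b_2(A)\le m(A)$, this proves (1).

(2) The Poisson limit follows from the factorial moments
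\[
\EE\binom{X^R}a\binom{X^C}b=\binom Na\binom Nb(1-p)^{N(a+b)-ab}\to\frac{e^{-c(a+b)}}{a!\,b!}.
\]
Now $\mu$ is bounded and the numerator in {\bf Theorem 5.3} is an integer. So it vanishes w.h.p. for each fixed $r$. By tightness of $(X^R,X^C)$ and monotonicity of $m_r$, it vanishes w.h.p. for all $r$ at once. Then $k_l=m_{l-1}(A)-m_l(A)={\bf1}_{l\le X^R}+{\bf1}_{l\le X^C}$.

(3) Here $\mu\to0$, and w.h.p. $m(A)=X^R+X^C=0$. \qed
\par\medskip
Part (3) is an invertibility statement of a known kind (compare \cite{CV,AE}), included to complete the range of $p$. Combining the above results with {\bf Proposition 2.2}, we obtain the following extension of {\bf Proposition 1.1}.

\head{Corollary 5.5}
Let $p\le1/2$, and let the weights be independent continuous random variables, independent of the $Y_{ij}$. Let ${\cal D}_N$ be the number of distinct eigenvalues of $A$.
\par\medskip\noindent
(1) If $Np\to d<\infty$, then ${\cal D}_N/N\to\rho(d)$ in probability.
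\par\medskip\noindent
(2) If $Np\to\infty$ and $Np-\log N\to-\infty$, then $(N-{\cal D}_N)/(Ne^{-Np})\to2$ in probability.
\par\medskip\noindent
(3) If $Np-\log N\to c$ and $\lambda=2e^{-c}$, then
\[
\PP({\cal D}_N=N)\to(1+\lambda)e^{-\lambda},\qquad\PP({\cal D}_N=N-j)\to\frac{\lambda^{j+1}e^{-\lambda}}{(j+1)!}\quad(j\ge1).
\]
(4) If $Np-\log N\to+\infty$, then w.h.p. ${\cal D}_N=N$.

\section{Discussion}

To leading order, the degeneracy of the zero eigenvalue of (1.1) is decided by the density alone. Atoms of the weights can cause cancellations, but they do not change the limits found here. For generic weights, $N-m(A)$ is the largest number of vertices covered by disjoint directed cycles in the digraph of $A$, because different families of cycles give different monomials in $\det(tI-A)$. So {\bf Theorem 5.1} also identifies $\rho(d)$ as the limiting proportion of vertices in such a cover.

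We have not treated the non-zero eigenvalues when the weights have atoms, and continuity is assumed in {\bf Corollary 5.5} for this reason. Nor have we treated the symmetric model of \cite[\S5]{S}. For real weights its algebraic and geometric multiplicities coincide, so the corresponding problem is one about the rank. The fluctuations of $m(A)$ around $(1-\rho(d))N$, and the smoothness of $\rho$ on $(1,\infty)$, are left for further study.

\end{document}
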